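\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bX}{\mathbb X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\sx}{\sigma_\xi}
\newcommand{\St}{\Sigma_{k+1:p}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{The excess risk of the minimum $\ell_2$-norm interpolant estimator\\ at every confidence level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lecu\'e and Shang identified the rate $r^*$ of the minimum $\ell_2$-norm interpolant estimator in Gaussian linear regression. They proved that it is attained with probability $1-c_0\exp(-c_1k^*)$ when the effective dimension $k^*$ is at most a small multiple of the sample size $N$. We determine the entire upper tail of the excess risk. One explicit formula gives matching upper and lower bounds, with absolute constants, at every confidence level, for every signal and every noise level. It covers all covariance matrices with at least two residual degrees of freedom, whereas the condition on $k^*$ requires order $N$ of them. In the benign regime, the probability of exceeding a large multiple of the rate is $\exp(-\Theta(N(r^*)^2/\sx^2))$, where $\sx^2$ is the noise variance. We also find the exact exponent of a constant excess risk when the top eigenvalue is strong.

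For confidence levels up to $1-e^{-cN}$, the Gaussian upper bound extends to linear images of independent coordinates with only two moments and a small-ball property. Light tails are required only of the noise and of a single marginal of the design.
\end{abstract}

\section{Introduction}

Over-parametrized models are often trained until they fit noisy labels exactly, and they may still predict well. Linear regression is the simplest model in which this \emph{benign overfitting} occurs \cite{BLLT}, and the typical risk of interpolation is now well understood there. An estimator is, however, trained on a single sample. To rely on it, one needs to know how often its risk is far above the typical value, and by how much. This paper answers that question for the minimum $\ell_2$-norm interpolant estimator.

\subsection{The model and the estimator}
We observe $y=\bX\beta^*+\xi\in\bR^N$. The rows $X_1,\dots,X_N$ of $\bX$ are independent copies of a centered vector $X\in\bR^p$ with covariance $\Sigma$, where $p>N$. The noise $\xi$ is independent of $\bX$ and has independent centered coordinates of variance $\sx^2$. In the \emph{Gaussian case}, both $X$ and $\xi$ are Gaussian. With $\bX^+$ the pseudo-inverse, the estimator, its error vector and its excess risk are
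\[
\hat\beta=\bX^+y,\qquad \delta=\Sigma^{1/2}(\hat\beta-\beta^*),\qquad \cE=\norm\delta^2 .
\]
The signal $\beta^*$ is fixed, and $\cE$ is not averaged over the noise.

\subsection{Organization of the paper}
The two main theorems close this introduction. Section~\ref{sec:tools} collects the tools and Section~\ref{sec:approach} describes the approach. Section~\ref{sec:conseq} draws the consequences for benign overfitting, and Section~\ref{sec:heavy} treats heavy tails. The remaining proofs are in the appendix.

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms and $\norm\cdot_{HS}$ for the Hilbert--Schmidt norm. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise, and may change from line to line.

The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_p>0$. In the Gaussian case we take $\Sigma$ diagonal, without loss of generality. The subscripts $1{:}k$ and $k{+}1{:}p$ denote restriction to the corresponding eigenspaces. Given $b$, let
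\[
k=k_b^*=\min\{j\ge0:\ \Tr(\Sigma_{j+1:p})\ge bN\sigma_{j+1}\},\qquad T=\Tr(\St),
\]
\[
r^*=\max\Big\{\sx\sqrt{\tfrac kN},\ \sx\tfrac{\sqrt{N\Tr(\St^2)}}{T},\ \norm{\St^{1/2}\beta^*_{k+1:p}},\ \tfrac TN\norm{\Sigma_{1:k}^{-1/2}\beta^*_{1:k}}\Big\}.
\]
For $\lambda,\ell,\mu>0$, put $S_\lambda=\Sigma(\Sigma+\lambda I)^{-1}$, $\bar S_\lambda=I-S_\lambda$, $\theta^*=\Sigma^{1/2}\beta^*$, and
\[
B(\lambda)=\norm{\bar S_\lambda\theta^*},\qquad H(\ell,\mu)=\sx^2+\inr{\bar S_\ell\theta^*,\bar S_\mu\theta^*}.
\]
The \emph{effective regularization} $\lambda_*$ and the number $D$ of \emph{residual degrees of freedom} are defined by
\[
\Tr(S_{\lambda_*})=N,\qquad D=N-\Tr(S_{\lambda_*}^2).
\]

\subsection{Earlier results on the risk and its deviations}
Building on \cite{BLLT,TB}, Lecu\'e and Shang proved the following.

\begin{Theorem}[\cite{LS}]\label{th:LS}
In the Gaussian case, let $b$ be a suitable absolute constant, and assume $k_b^*\le cN$ and $N\sigma_1\gtrsim T$. Then $\bP(\cE>C(r^*)^2)\le C\exp(-ck_b^*)$ and $\bE\,\cE\ge c(r^*)^2$.
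\end{Theorem}

They also obtain the rate $r^*$ when $X=\Sigma^{1/2}Z$ for a symmetric $Z$ with independent coordinates, given order $\log N$ moments for all marginals and $r>4$ moments for the noise. Their bound on the failure probability then contains the term $1/k_b^*$. Weaker moment conditions, still with polynomial failure probabilities, appear in \cite{GLS}, which allows dependent coordinates, and in \cite{ALSS}, which treats $\ell_q$-norms. For the $\ell_2$-norm, the weak moment setting of \cite{ALSS} has a diagonal $\Sigma$ and $4+\varepsilon$ moments.

A second line of work \cite{HMRT,CM,MS} shows, under regularity conditions on the spectrum, that the typical risk is close to
\begin{equation}\label{eq:R0}
\cR(0)=B^2(\lambda_*)+\frac{\Tr(S_{\lambda_*}^2)}{D}\,H(\lambda_*,\lambda_*).
\end{equation}
This is the risk of ridge regression in a Gaussian sequence model. That model also approximates the distribution of $\hat\beta$ in the proportional regime \cite{HX}.

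Less is known about rare events. Zhu and Lu \cite{ZL} find tail exponents for $\Sigma=I$ and for the risk averaged over the noise and over a random signal, in fixed dimension and in the proportional limit. The replica computation of \cite{BCCV} concerns the training loss.

\subsection{Questions}
\begin{itemize}
\item With one spike, $k_b^*=1$ and the confidence in Theorem~\ref{th:LS} does not tend to one. What is the true probability of attaining $r^*$?
\item What risk is attained with probability $1-e^{-t}$, for a given $(\Sigma,\beta^*)$ and an arbitrary $t$? What happens when $k_b^*\le cN$ fails?
\item Does a heavy-tailed design force a polynomial failure probability?
\end{itemize}

\subsection{Our contribution}
\begin{itemize}
\item Theorem~\ref{th:main} answers the second question with matching bounds. To our knowledge, no two-sided estimate of this kind was available for general $(\Sigma,\beta^*)$.
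\item Corollary~\ref{cor:conf} answers the first question. It also turns the lower bound in expectation of Theorem~\ref{th:LS} into one that holds with high probability. Theorem~\ref{th:sharp} gives an exact exponent.
\item Theorem~\ref{th:heavy} shows that exponential confidence survives heavy tails in the design, provided the noise and one marginal are sub-Gaussian.
\end{itemize}

\subsection{Our main result in the Gaussian case}
The tail is governed by the convex potential
\begin{equation}\label{eq:Phi}
\Phi(u)=Nu+\sum_{j=1}^p\log\frac{1+\sigma_j/(\lambda_*e^u)}{1+\sigma_j/\lambda_*},\qquad u\in\bR .
\end{equation}
Its minimum is $\Phi(0)=0$. For $t\ge0$, let $u_-\le0\le u_+$ be the solutions of $\Phi(u)=t$, and let $\lambda_\pm=\lambda_*e^{u_\pm}$. Define
\begin{equation}\label{eq:R}
\cR(t)=B^2(\lambda_+)+V_t(\lambda_-,\lambda_+),\qquad
V_t(\ell,\mu)=\frac\mu\ell\cdot\frac{\Tr(S_\ell S_\mu)+t\norm{S_\ell S_\mu}}{D+t}\cdot H(\ell,\mu).
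\end{equation}
At $t=0$ this is \eqref{eq:R0}. As the confidence increases, the effective regularization splits into two values.

\begin{Theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, in the Gaussian case, for every $N$ and $\Sigma$ with $D\ge2$, every $\beta^*\in\bR^p$, every $\sx\ge0$ and every $t\ge1$,
\[
\bP\big(\cE>C\,\cR(t)\big)\le Ce^{-ct}
\qquad\text{and}\qquad
\bP\big(\cE\ge c\,\cR(t)\big)\ge e^{-Ct}.
\]
\end{Theorem}

Thus, after adjusting the constants, the quantile of order $1-e^{-t}$ of $\cE$ lies between $c\cR(ct)$ and $C\cR(Ct)$ for all $t\ge C$. There is no upper limit on $t$. The assumptions of Theorem~\ref{th:LS} imply $D\ge N/8$, so they are much stronger than $D\ge2$.

\subsection{Our main result in the heavy-tailed case}

\begin{Theorem}\label{th:heavy}
Let $X=\Sigma^{1/2}Z$, where $\Sigma$ need not be diagonal and the coordinates of $Z$ are independent and centered, with variance one and first absolute moment at least $\kappa>0$. There are $b_0,c,C$, depending only on $\kappa$, such that if $b\ge b_0$ and $k=k_b^*\le cN$, then for all $1\le t\le N$,
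\[
\bP\Big(\cE>C\Big[(r^*)^2+\frac{\sx^2t}{N}\Big]\Big)\le Ce^{-ct}+\varepsilon(t).
\]
The term $\varepsilon(t)$ depends only on the $\xi_i$ and on the single variable $\inr{X,\beta^*_{k+1:p}}$:
\begin{itemize}
\item[i)] if their $\psi_2$-norms are at most $K$ times their $L_2$-norms, then $\varepsilon(t)=4\exp(-ct/K^4)$;
\item[ii)] if their $L_q$-norms are at most $K$ times their $L_2$-norms for some $q>2$, then $\varepsilon(t)=C_qK^qt^{1-q/2}$.
\end{itemize}
\end{Theorem}

No symmetry is assumed. The condition involving $\kappa$ follows from a uniform bound on any moment of order larger than two. In case i), the confidence is that of the Gaussian model. In case ii), with $q=r>4$ and $t=k_b^*$, the failure probability is of order $(k_b^*)^{1-r/2}$, which improves on $1/k_b^*$.

\section{Probabilistic tools and the potential}\label{sec:tools}

\subsection{Gaussian quadratic forms and Bernoulli sums}
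Let $h$ be a standard Gaussian vector and $M\succeq0$. By \cite[Lemma~1]{LM}, each of the two inequalities
\begin{equation}\label{eq:LM}
-2\sqrt{t\Tr(M^2)}\le h^\top Mh-\Tr M\le2\sqrt{t\Tr(M^2)}+2t\norm M
\end{equation}
holds with probability at least $1-e^{-t}$. They imply $\frac12\Tr M-2t\norm M\le h^\top Mh\le2\Tr M+3t\norm M$. Conversely, for $t\ge1$,
\begin{equation}\label{eq:rev}
\bP\big(h^\top Mh\ge\tfrac14(\Tr M+t\norm M)\big)\ge e^{-Ct}.
\end{equation}
To see this, use the Paley--Zygmund inequality if $\Tr M\ge t\norm M$, and a top eigenvector otherwise.

For a nonzero polynomial $P$ of degree at most two, the Carbery--Wright inequality \cite{CW} states that $\bP(|P(h)|\le\epsilon\,\bE|P(h)|)\le C\sqrt\epsilon$ for all $\epsilon>0$. Integrating,
\begin{equation}\label{eq:CW}
\bE|P(h)|^{-1/4}\le C\,|\bE P(h)|^{-1/4}.
\end{equation}

Finally, if $Y$ is a sum of independent Bernoulli variables and $\bE Y$ is an integer, then
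\begin{equation}\label{eq:bern}
\bP(Y=\bE Y)\asymp(1+\operatorname{Var}Y)^{-1/2}.
\end{equation}
The upper bound follows by Fourier inversion from $|\bE e^{isY}|\le\exp(-(1-\cos s)\operatorname{Var}Y)$. The lower bound follows from Chebyshev's inequality, because an integer mean is a mode \cite{Da}.

\subsection{Properties of the potential}
From now on we write $\lambda=\lambda_*e^u$, $S=S_\lambda$, $\bar S=\bar S_\lambda$ and $D_u=\Tr(S\bar S)$, so that $D_0=D$. Let $U$ be a random variable with density $e^{-\Phi}/\mathcal Z$, where $\mathcal Z=\int e^{-\Phi}$.

\begin{Lemma}\label{lem:Phi}
Assume $D\ge2$.
\begin{itemize}
\item[a)] The logarithms of the diagonal entries of $S$, $\bar S$ and $S\bar S$ are $1$-Lipschitz in $u$.
\item[b)] We have $|\Phi'(u)|\ge D(1-e^{-|u|})$, $\Phi(u)\ge\frac D3\min(|u|,u^2)$ and $|u|\le1+\Phi(u)/D$. If $|u|\le1$, then $\Phi(u)\le2Du^2$.
\item[c)] $D_u\le3D+4\Phi(u)$.
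\item[d)] $\mathcal Z\asymp\int e^{-\Phi/8}\asymp D^{-1/2}$, and $\bP(\Phi(U)\ge s)\le Ce^{-s/2}$.
\item[e)] For $t\ge1$, $|u_\pm|\ge(2D)^{-1/2}$ and $\min(1,u_\pm^2)\asymp t/(D+t)$.
\end{itemize}
\end{Lemma}

\begin{proof}
The logarithmic derivatives in a) are $-\bar S$, $S$ and $S-\bar S$. Next, $\Phi'=N-\Tr S$ and $\Phi''=D_u\in[De^{-|u|},De^{|u|}]$. Integrating twice gives $\Phi(u)\ge D(|u|-1+e^{-|u|})$ and all of b). Part c) is clear for $|u|\le1$. For $|u|>1$, Taylor's formula and a) give $\Phi(u)\ge D_u\int_0^1se^{-s}ds\ge D_u/4$. Parts d) and e) follow from b).
\end{proof}

\section{The approach: a ridge estimator with a random penalty}\label{sec:approach}

Let $\sx>0$. We regard the noise as one more feature, indexed by $0$, which the estimator cannot use. So we set $\sigma_0=0$ and $\vartheta=(\sx,\theta^*)\in\bR^{p+1}$, and we extend $\Sigma$, $S$ and $\bar S$ accordingly. For $u\in\bR$ and $h=(h_0,\dots,h_p)$, put
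\[
Q=h^\top S\bar Sh,\qquad a=(\bar S-S)\bar S\vartheta,\qquad L=\inr{h,a},\qquad H=\norm{\bar S\vartheta}^2=H(\lambda,\lambda).
\]
Define $\tau>0$ and $\tilde\delta\in\bR^p$ by
\begin{equation}\label{eq:tau}
Q\tau^2-L\tau-H=0,\qquad \tilde\delta=\tau Sh_{1:p}-\bar S\theta^*.
\end{equation}
This is the error of ridge regression in a sequence model with penalty $\lambda$ and noise level $\tau$.

\begin{Proposition}\label{prop:comp}
Assume $D\ge2$ and $\sx>0$. In \eqref{eq:tau}, take $u=U$ and an independent $h\sim\cN(0,I_{p+1})$. Then, for every Borel set $\mathcal A\subset\bR^p$,
\[
c\,\bP(\tilde\delta\in\mathcal A)^{25}\le\bP(\delta\in\mathcal A)\le C\,\bP(\tilde\delta\in\mathcal A)^{1/3}.
\]
\end{Proposition}

The comparison has no additive error, so it applies to events of arbitrarily small probability. It starts from a change of variables of Kac--Rice type \cite{AW}. The determinants that arise are related to those in the determinantal surrogate designs of \cite{DLM}. The sequence model with a deterministic penalty is that of \cite{CM,HX}.

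It then remains to find the tail of $\tau\norm{Sh}$. The difficulty is that $Q$, $L$ and $\norm{Sh}$ are dependent, and the noise level $\tau$ is large precisely when $Q$ is small. We tilt the Gaussian measure by $e^{-\eta Q/2}$. The cost of this tilt is a second difference of $\Phi$, and its effect is to replace $S_\lambda^2$ by $S_\ell S_\mu$ with $\ell\mu=\lambda^2$. This explains the two values $\lambda_\pm$ in \eqref{eq:R}.

\section{Consequences in the Gaussian case}\label{sec:conseq}

\subsection{The optimal confidence for the rate $r^*$}

\begin{Corollary}\label{cor:conf}
Let $b\ge2$, $N\ge16$, $\sx>0$ and $k_b^*\le N/2$. Assume $bN\sigma_1\ge T$, which is automatic if $k_b^*\ge1$. Put
\[
t^*=N\min\{1,(r^*)^2/\sx^2\}\ \ge\ \max\{k_b^*,\ N^2\Tr(\St^2)/T^2\}.
\]
Then $D\ge N/8$ and, with constants depending only on $b$:
\begin{itemize}
\item[i)] $\cR(t)\asymp(r^*)^2+\sx^2t/N$ for $0\le t\le N$;
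\item[ii)] $c(r^*)^2\le\cE\le C(r^*)^2$ with probability at least $1-Ce^{-ct^*}$;
\item[iii)] $\exp(-CNx/\sx^2)\le\bP(\cE>x)\le\exp(-cNx/\sx^2)$ whenever $C(r^*)^2\le x\le c\sx^2$.
\end{itemize}
\end{Corollary}

For example, let $\sigma_1=1$, $\sigma_2=\dots=\sigma_p=1/p$, $p\asymp N^{3/2}$, $\beta^*=e_1$ and $\sx=1$. Then $k_b^*=1$, while the true exponent is $t^*\asymp\sqrt N$. Part iii) also shows that case i) of Theorem~\ref{th:heavy} is optimal over its class of designs. The upper bounds in this corollary can also be reached by the geometric arguments of Section~\ref{sec:heavy}. Those arguments do not apply when $t\gg N$ or $D\ll N$.

\subsection{The exact exponent of a constant excess risk}
Lecu\'e and Shang note that a minimax lower bound rules out consistency at confidence $1-e^{-cN}$. The next result gives the exact trade-off for an individual benign model.

\begin{Theorem}\label{th:sharp}
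Consider Gaussian models with $N\to\infty$, fixed $\sx>0$, $\cR(0)\to0$ and $\sigma_1/\lambda_*\to\infty$. For every $x>0$,
\[
\frac1N\log\bP(\cE>x)\longrightarrow-\frac12\log\Big(1+\frac x{\sx^2}\Big).
\]
\end{Theorem}

Least squares with a single Gaussian feature has excess risk distributed as $\sx^2\chi_1^2/\chi_N^2$, which has the same exponent. At this scale, interpolation costs nothing.

\subsection{Beyond the assumption $k_b^*\lesssim N$}
Let $\Sigma=I$ and $p=N+d$ with $4\le d\le N$. Then $D\asymp d$, $\lambda_-\asymp(d/N)e^{-t/d}$ and $\min(1,\lambda_+)\asymp\min(1,(d+t)/N)$. Hence
\[
\cR(t)\asymp\norm{\beta^*}^2\min\Big(1,\frac{d+t}N\Big)+\sx^2\,\frac Nd\,e^{t/d}.
\]
This agrees with the classical laws of the two components of the risk, $\norm{\beta^*}^2\mathrm{Beta}(d/2,N/2)$ and $\sx^2\chi_N^2/\chi^2_{d+1}$. Formula \eqref{eq:R} thus covers both the exponential tails of Corollary~\ref{cor:conf} and polynomial tails of the kind found in \cite{ZL}.

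Some lower bound on $D$ is needed in Theorem~\ref{th:main}. Take $p=N+1$, $\beta^*=0$ and $\sx=1$, and let $\sigma_{N+1}\to0$ with the other eigenvalues fixed. Then $D\to0$ and $\cR(t)\to\infty$, while $\cE$ converges in law to the risk of least squares with $N$ features.

\section{The heavy-tailed case and the universality of the confidence}\label{sec:heavy}

Heavy tails destroy the exponential concentration of the largest singular values of $\bX$. We therefore use only lower bounds on the design.

\begin{Proposition}\label{prop:heavy}
Under the design assumptions of Theorem~\ref{th:heavy}, and with constants depending only on $\kappa$, the following hold with probability at least $1-Ce^{-cN}-e^{-t}$:
\begin{enumerate}
\item $\norm{\bX^\top z}\ge c\sqrt T\norm z$ for all $z\in\bR^N$;
\item $\sqrt N\norm{\Sigma^{1/2}v}\le C(\norm{\bX v}+\sqrt T\norm v)$ for all $v\in\bR^p$;
\item the matrix $A=\Sigma^{1/2}\bX^+$ satisfies
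\[
\norm A^2\le\frac CN,\qquad \norm A_{HS}^2\le C\Big(\frac{k+t}N+\frac{N\Tr(\St^2)}{T^2}\Big).
\]
\end{enumerate}
\end{Proposition}

Point 1 is the lower half of the Dvoretzky--Milman property used in \cite{LS}. We prove it with the random rounding nets of Livshyts \cite{Li}, which build on \cite{RT}. Point 2 is an application of Mendelson's small-ball method \cite{Me}; see \cite{CL,Sh} for related arguments on interpolation. The exponential confidence comes from point 3. An abnormally long row acts as a perturbation of rank one, so it costs at most $\norm A^2\lesssim1/N$, however long it is.

\section{Conclusion}
In the Gaussian model, the level sets of one log-determinant potential determine the upper tail of the excess risk, up to absolute constants in the threshold and in the exponent. In the benign regime, the confidence is governed by $N(r^*)^2/\sx^2$, which can be far larger than $k_b^*$. This confidence persists for heavy-tailed designs. We leave open the case $D<2$, and the tail of non-Gaussian models for $t\gg N$.

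\appendix

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

Given $(u,h)$, define
\[
f=Sh-\bar S\vartheta/\tau,\qquad g=h-f=\bar S(h+\vartheta/\tau).
\]
Then $\tau f=(-\sx,\tilde\delta)$, and the equation for $\tau$ in \eqref{eq:tau} says exactly that $\inr{g,f}=0$. Put
\[
\alpha_1=g^\top Sg,\qquad\alpha_2=f^\top\bar Sf,\qquad\alpha_3=g^\top Sf,\qquad w=\frac{\alpha_1\alpha_2+\alpha_3^2}{Q+H/\tau^2}.
\]
Since $\sigma_0=0$, we may view $x=\Sigma^{1/2}g$ as a vector of $\bR^p$, and $\Sigma'=\Sigma-\Sigma^{1/2}ff^\top\Sigma^{1/2}/\norm f^2$ as a positive definite $p\times p$ matrix. Let $\Gamma$ be the compression of $\Sigma'$ to $x^\perp$. Let $\mathsf e_{N-1}(\Gamma)$ be the elementary symmetric polynomial of degree $N-1$ in its eigenvalues, and set
\[
\mathsf p=\frac{\lambda^{-(N-1)}\mathsf e_{N-1}(\Gamma)}{\det(I+\Gamma/\lambda)}.
\]

\subsection{A change of variables}

\begin{Lemma}\label{lem:change}
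For every measurable $\phi\ge0$, $\ \bE\phi(\delta)=2\int_\bR\bE_h[w\,\mathsf p\,\phi(\tilde\delta)]\,du$.
\end{Lemma}

\begin{proof}
Let $\gamma_n$ be the standard Gaussian density on $\bR^n$, let $\varphi$ be the $\cN(0,\sx^2)$ density, and write $X_i=\Sigma^{1/2}G_i$.

\emph{Integrating out $N-1$ rows.} We have $\hat\beta=\bX^\top z$ with $z=(\bX\bX^\top)^{-1}y$. Given $\bX$, the density of $z$ is
\[
\det(\bX\bX^\top)\prod_{i=1}^N\varphi(\inr{X_i,\bX^\top z-\beta^*}).
\]
Exchange the integrals over $z$ and $\bX$, and use polar coordinates for $z$. The law of $\bX$ is invariant under left orthogonal transformations, so we may take $z=\varrho e_1$. With $G=G_1$, we then have $\delta=\varrho\Sigma G-\theta^*$. Put $\omega^2=\sx^2+\norm\delta^2$.

For $i\ge2$, the function $\gamma_p(G_i)\varphi(\inr{G_i,\delta})$ is $(2\pi\omega^2)^{-1/2}$ times the density of $\cN(0,I-\delta\delta^\top/\omega^2)$. Moreover, with $x=\Sigma^{1/2}G$, the determinant $\det(\bX\bX^\top)$ is $\norm x^2$ times the Gram determinant of the projections of $X_2,\dots,X_N$ onto $x^\perp$. Under the new density, these projections are independent with covariance $\Gamma$, the compression of $\Sigma^{1/2}(I-\delta\delta^\top/\omega^2)\Sigma^{1/2}$ to $x^\perp$. By the Cauchy--Binet formula, their Gram determinant has mean $(N-1)!\,\mathsf e_{N-1}(\Gamma)$. Therefore
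\[
\bE\phi(\delta)=c_N\int_0^\infty\!\!\int_{\bR^p}\Big(\frac\varrho\omega\Big)^{N-1}\gamma_p(G)\,\varphi(\inr{G,\delta})\,\norm x^2\,\mathsf e_{N-1}(\Gamma)\,\phi(\delta)\,dG\,d\varrho,
\]
where $c_N$ is $(N-1)!\,(2\pi)^{-(N-1)/2}$ times the area of the unit sphere of $\bR^N$.

\emph{Introducing the penalty.} The duplication formula gives $c_N=2\int_0^\infty s^Ne^{-s^2/2}ds$. Hence
\[
c_N\Big(\frac\varrho\omega\Big)^{N-1}=2\,\frac{\omega^2}{\varrho^2}\int_0^\infty s^N\exp\Big(-\frac{s^2\omega^2}{2\varrho^2}\Big)ds.
\]
Fix $s$ and set
\[
\lambda=1/s,\quad \nu=s/\varrho,\quad f=\nu(-\sx,\delta),\quad g=(\inr{G,\delta}/\sx,\,G),\quad h=g+f.
\]
Since $g\perp f$, the Gaussian factors combine:
\[
\gamma_p(G)\,\varphi(\inr{G,\delta})\,e^{-\norm f^2/2}=\gamma_{p+1}(h)/\sx.
\]
Also $h_{1:p}=(I+s\Sigma)G-\nu\theta^*$, so $f=Sh-\nu\bar S\vartheta$. Thus $\nu=1/\tau$, $\delta=\tilde\delta$, and $f,g,x,\Gamma$ are the objects defined before the lemma.

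We first replace $G$ by $h_{1:p}$, with Jacobian $\det(I+s\Sigma)$. We then replace $\nu$ by $h_0$. For fixed $h_{1:p}\ne0$, orthogonality reads
\[
\sx h_0=Q/\nu-\nu H-\inr{h_{1:p},a_{1:p}}.
\]
This is a decreasing bijection from $(0,\infty)$ onto $\bR$, with $\sx|dh_0|=(Q+\nu^2H)\,d\nu/\nu^2$. Consequently
\[
\frac{\omega^2}{\varrho^2}\,d\varrho\,dG=\frac{\norm f^2}{s\nu^2}\,d\nu\,dG=\frac{\sx\norm f^2\,dh}{s\det(I+s\Sigma)(Q+\nu^2H)},
\]
and
\begin{equation}\label{eq:pre}
\bE\phi(\delta)=2\int_0^\infty s^{N-1}\,\bE_h\Big[\frac{\norm f^2\norm x^2\,\mathsf e_{N-1}(\Gamma)}{\det(I+s\Sigma)(Q+H/\tau^2)}\,\phi(\tilde\delta)\Big]ds.
\end{equation}

\emph{Simplifying the weight.} The cofactor formula gives $\norm x^2\det(I+s\Gamma)=\det(I+s\Sigma')\,x^\top(I+s\Sigma')^{-1}x$. The rank-one update formulas give
\[
\det(I+s\Sigma')=\det(I+s\Sigma)\frac{\alpha_2}{\norm f^2},\qquad s\,x^\top(I+s\Sigma')^{-1}x=\alpha_1+\frac{\alpha_3^2}{\alpha_2}.
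\]
So $s\norm f^2\norm x^2\det(I+s\Gamma)=(\alpha_1\alpha_2+\alpha_3^2)\det(I+s\Sigma)$. Insert this in \eqref{eq:pre} and use $ds/s=|du|$.
\end{proof}

\subsection{Two-sided bounds on the weights}

\begin{Lemma}\label{lem:p}
For every $u$ and almost every $h$, $\ c\,e^{-|u|}\le\sqrt D\,e^{\Phi(u)}\,\mathsf p\le C\,e^{|u|}$.
\end{Lemma}

\begin{proof}
Freeze $\Gamma$, with eigenvalues $\mu_1\ge\dots\ge\mu_{p-1}$, and regard $\mathsf p$ as a function of $u$ through $\lambda$ only. Then $\mathsf p(u)=\bP(Y_u=N-1)$, where $Y_u$ is a sum of independent Bernoulli variables with means $\mu_j/(\mu_j+\lambda)$.

Interlacing, applied twice, gives $\sigma_{j+2}\le\mu_j\le\sigma_j$, with $\sigma_{p+1}=0$. Apply this to the increasing functions $s/(s+\lambda)$ and $s^2/(s+\lambda)^2$, which take values in $[0,1]$. We obtain
\[
0\le\Tr S-\bE Y_u\le2,\qquad|\operatorname{Var}Y_u-D_u|\le2.
\]
Since $(\log\mathsf p)'=\bE Y_u-(N-1)$ and $\Phi'=N-\Tr S$, the function $\log\mathsf p+\Phi$ is $1$-Lipschitz.

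By Lemma~\ref{lem:Phi}b), $\Phi'(\log2)\ge1$ and $\Phi'(-\log2)\le-1$. So $(\log\mathsf p)'$ vanishes at some $u_1$ with $|u_1|\le\log2$. At that point $\bE Y_{u_1}=N-1$ and $1+\operatorname{Var}Y_{u_1}\asymp D$, so \eqref{eq:bern} gives $\mathsf p(u_1)\asymp D^{-1/2}$. Also $|\Phi'(u_1)|\le1$, so $\Phi(u_1)\le1$ by convexity. The Lipschitz property now gives the claim.
\end{proof}

\begin{Lemma}\label{lem:w}
Let $n=\bar S\vartheta/\sqrt H$, $\zeta_1=\inr{h,Sn}$, $\zeta_2=\inr{h,\bar Sn}$ and $W=Q+\zeta_1^2+\zeta_2^2$. Then
\[
\frac{Q^2(Q-\zeta_1\zeta_2)^2}{16\,W^3}\le w\le W.
\]
\end{Lemma}

\begin{proof}
Put $r=\sqrt H/\tau$. Equation \eqref{eq:tau} becomes $r^2=Q+r(\zeta_1-\zeta_2)$. Using $g^\top\bar Sf=-\alpha_3$, define
\[
A_1=\alpha_1+\alpha_3=h^\top Sg=Q+r\zeta_1,\qquad A_2=\alpha_2-\alpha_3=h^\top\bar Sf=Q-r\zeta_2.
\]
Then $\alpha_1+\alpha_2=A_1+A_2=Q+r^2$ and $A_1A_2=r^2(Q-\zeta_1\zeta_2)$. Expanding the squares shows that
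\[
(Q+r^2)\,w=\alpha_1\alpha_2+\alpha_3^2=\frac{\alpha_2A_1^2+\alpha_1A_2^2}{\alpha_1+\alpha_2},
\]
which is a convex combination of $A_1^2$ and $A_2^2$. By Cauchy--Schwarz, $A_i^2\le(Q+r^2)W$. Hence $w\le W$, and
\[
w\ge\frac{(A_1A_2)^2}{(Q+r^2)\max_iA_i^2}\ge\Big(\frac{r^2}{Q+r^2}\Big)^2\frac{(Q-\zeta_1\zeta_2)^2}{W}.
\]
Finally, $(Q+r^2)^2=r^2((\zeta_1-\zeta_2)^2+4Q)\le4r^2W$, so $r^2/(Q+r^2)\ge Q/(4W)$.
\end{proof}

\subsection{End of the proof of Proposition~\ref{prop:comp}}
Let $\Lambda=2\mathcal Ze^{\Phi(U)}w\,\mathsf p$. By Lemmas~\ref{lem:change} and~\ref{lem:p},
\begin{equation}\label{eq:Lambda}
\bP(\delta\in\mathcal A)=\bE[\Lambda\,\mathbf 1_{\tilde\delta\in\mathcal A}],\qquad c\,e^{-|U|}\frac wD\le\Lambda\le C\,e^{|U|}\frac wD.
\end{equation}

\emph{Positive moments.} For fixed $u$, $W$ is a nonnegative quadratic form in $h$, with mean at most $D_u+1\le CD(1+\Phi(u))$. By \eqref{eq:LM}, $\bE_hW^m\le C_mD^m(1+\Phi(u))^m$. For $1\le m\le3D/4$, Lemma~\ref{lem:Phi}b) gives $e^{m|u|}\le e^me^{3\Phi(u)/4}$. Hence
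\begin{equation}\label{eq:mom}
\bE\Lambda^m\le C_m\sqrt D\int(1+\Phi)^me^{-\Phi/4}\le C_m'\qquad(1\le m\le 3D/4).
\end{equation}
H\"older's inequality with $m=3/2$ proves the upper bound of the proposition.

\emph{A negative moment.} For fixed $u$, we have $\bE_hW\le2De^{|u|}$. The entries of $S\bar S$ are at most $1/4$, so Lemma~\ref{lem:Phi}a) gives
\[
\bE_hQ\ge\bE_h(Q-\zeta_1\zeta_2)=\sum_{j\ge1}(S\bar S)_{jj}(1-n_j^2)\ge e^{-|u|}(D-\tfrac14).
\]
Lemma~\ref{lem:w}, H\"older's inequality and \eqref{eq:CW} now yield
\[
\bE_h\Lambda^{-1/24}\lesssim(De^{|u|})^{1/24}\Big(\bE_hW^{3/8}\cdot\bE_hQ^{-1/4}\cdot\bE_h|Q-\zeta_1\zeta_2|^{-1/4}\Big)^{1/3}\lesssim e^{|u|/3}.
\]
Thus $\bE\Lambda^{-1/24}\le C$. A last application of H\"older's inequality gives
\[
\bP(\tilde\delta\in\mathcal A)\le\big(\bE[\Lambda\mathbf 1_{\tilde\delta\in\mathcal A}]\big)^{1/25}\big(\bE\Lambda^{-1/24}\big)^{24/25},
\]
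which is the lower bound. \qed

\section{Proof of Theorem~\ref{th:main}}

It suffices to treat $\sx>0$. Indeed, write $\xi$ as $\sx$ times a standard Gaussian vector. Then $\cE$ and $\cR(t)$ are continuous in $\sx$, and both inequalities pass to the limit $\sx\downarrow0$ by Fatou's lemma. By Proposition~\ref{prop:comp}, we may then replace $\cE$ by $\norm{\tilde\delta}^2$. Fix $t\ge1$.

\subsection{Splitting the penalty}
For $u\in\bR$ and $v>0$, put
\[
\ell=\lambda e^{-v},\quad\mu=\lambda e^v,\quad\eta=2(\cosh v-1),\quad K=I+\eta S\bar S,\quad M=S_\ell S_\mu,\quad m_t=\Tr M+t\norm M.
\]
The diagonal entries of $K$ are $(\sigma_j+\ell)(\sigma_j+\mu)/(\sigma_j+\lambda)^2$. Therefore
\begin{equation}\label{eq:K}
S^2=MK,\qquad\bar S^2=\bar S_\ell\bar S_\mu K,\qquad\log\det K=\Phi(u+v)+\Phi(u-v)-2\Phi(u).
\end{equation}
Since $\eta(\bar S-S)^2+4K=(\eta+4)I$, we also have
\begin{equation}\label{eq:key}
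\eta\,a^\top K^{-1}a+4H=(\eta+4)H(\ell,\mu).
\end{equation}
Next,
\begin{equation}\label{eq:sinh}
\eta(\eta+4)=4\sinh^2v\asymp\frac\mu\ell\min(1,v^2).
\end{equation}
Finally, $V_t(\ell,\mu)$ decreases in $\ell$ and increases in $\mu$. Indeed, it is a nonnegative combination of the functions
\[
\frac{1}{(\sigma_i+\ell)(\sigma_j+\ell)}\cdot\frac\mu{\sigma_i+\mu}\cdot\frac\mu{\sigma_j+\mu},\qquad 1\le i\le p,\quad 0\le j\le p.
\]

\subsection{The upper bound}
By Lemma~\ref{lem:Phi}d), $\Phi(U)\le t/4$ with probability at least $1-Ce^{-t/8}$. Fix such a value $u$ and take $v=\min(u_+-u,\,u-u_-)$. Then $\lambda_-\le\ell\le\mu\le\lambda_+$. One of $u\pm v$ is an endpoint of $[u_-,u_+]$, so $\log\det K\ge t/2$. Hence
\[
\bP_h(\eta Q\le t/4)\le e^{t/8}\,\bE_he^{-\eta Q/2}=e^{t/8}(\det K)^{-1/2}\le e^{-t/8}.
\]
Combining this with \eqref{eq:LM} and $K\succeq I$, we get, with probability at least $1-4e^{-t/8}$,
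\[
\eta Q\ge t/4,\qquad h^\top Mh\le3m_t,\qquad\inr{h,K^{-1}a}^2\le2t\,a^\top K^{-1}a.
\]
We work on this event. Since $I-K^{-1}=\eta S\bar SK^{-1}$, Cauchy--Schwarz gives $\inr{h,(I-K^{-1})a}^2\le\eta Q\,a^\top K^{-1}a$. Thus $L^2\lesssim\eta Q\,a^\top K^{-1}a$. By \eqref{eq:tau} and \eqref{eq:key},
\[
\tau^2\le\frac{2L^2}{Q^2}+\frac{2H}Q\lesssim\frac{(\eta+4)H(\ell,\mu)}Q.
\]
By \eqref{eq:K},
\[
\norm{Sh}^2\le h^\top Mh+\norm M\,\eta Q\lesssim\frac{\eta Q}t\,m_t.
\]
The variable $Q$ cancels in the product of these two bounds. By Lemma~\ref{lem:Phi}e), $\min(1,v^2)\lesssim t/(D+t)$. So \eqref{eq:sinh} yields
\[
\tau^2\norm{Sh}^2\lesssim V_t(\ell,\mu)\le V_t(\lambda_-,\lambda_+).
\]
As $\norm{\tilde\delta}\le\tau\norm{Sh}+B(\lambda)$ and $B(\lambda)\le B(\lambda_+)$, the upper bound follows.

\subsection{The lower bound}
Let $\epsilon=(2D)^{-1/2}$, so that $\epsilon\le\min(1,|u_\pm|)$. By Lemma~\ref{lem:Phi}d), $U$ falls in any given subinterval of $[u_-,u_+]$ of length $\epsilon/2$ with probability at least $ce^{-t}$.

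\emph{The first term of $\cR(t)$.} Suppose that $u\in[u_+-\epsilon,u_+]$ and $\inr{Sh_{1:p},\bar S\theta^*}\le0$. Then $\norm{\tilde\delta}\ge B(\lambda)\ge B(\lambda_+)/e$. By the symmetry of $h$,
\begin{equation}\label{eq:low1}
\bP\big(\norm{\tilde\delta}\ge B(\lambda_+)/e\big)\ge ce^{-t}.
\end{equation}

\emph{The second term.} Fix $u$ within $\epsilon/4$ of $(u_-+u_+)/2$, and take $v=(u_+-u_-)/2-\epsilon/4$. The points $u\pm v$ lie in $[u_-,u_+]$, within $\epsilon/2$ of its endpoints. By \eqref{eq:K} and Lemma~\ref{lem:Phi}a),\,e),
\begin{equation}\label{eq:choice}
\log\det K\le2t,\qquad V_t(\ell,\mu)\asymp V_t(\lambda_-,\lambda_+),\qquad\min(1,v^2)\asymp\frac t{D+t}.
\end{equation}
The standard Gaussian density is at least $(\det K)^{-1/2}\ge e^{-t}$ times the $\cN(0,K^{-1})$ density. At the cost of a factor $e^{-t}$, we may therefore take $h=K^{-1/2}z$ with $z$ standard Gaussian. Let $n$ now be the unit vector in the direction of $K^{-1/2}a$, and write $z=\zeta n+z'$ with $z'\perp n$. Then
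\[
L=\zeta\,(a^\top K^{-1}a)^{1/2},\qquad\norm{Sh}^2=z^\top Mz,\qquad\eta Q=z^\top(I-K^{-1})z.
\]

Put $Y=\zeta^2n^\top Mn+z'^\top Mz'$. This variable is nondecreasing in $|\zeta|$, and $z^\top Mz\le2Y$. The difference $z^\top Mz-Y$ is odd in $z'$. Using these facts and \eqref{eq:rev},
\begin{align*}
\bP(\zeta\ge\sqrt t,\ z^\top Mz\ge m_t/8)&\ge\tfrac12\,\bP(\zeta\ge\sqrt t,\ Y\ge m_t/8)\\
&\ge\tfrac12\,\bP(\zeta\ge\sqrt t)\,\bP(z^\top Mz\ge m_t/4)\ \ge\ e^{-C_1t}.
\end{align*}
The matrix $I-K^{-1}$ has norm at most one and trace at most $\log\det K\le2t$. By \eqref{eq:LM}, $\bP(\eta Q>C_2t)\le\frac12e^{-C_1t}$ for a large enough $C_2$. So, with probability at least $\frac12e^{-C_1t}$,
\[
\zeta\ge\sqrt t,\qquad\norm{Sh}^2\ge m_t/8,\qquad\eta Q\le C_2t.
\]
On this event $L\ge0$, and \eqref{eq:tau} gives $\tau\ge L/Q$. By \eqref{eq:tau} and \eqref{eq:key},
\[
\tau^2\ge\frac{L^2}{Q^2}+\frac HQ\gtrsim\frac\eta t\big(\eta\,a^\top K^{-1}a+4H\big)=\frac{\eta(\eta+4)}t\,H(\ell,\mu).
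\]
By \eqref{eq:sinh} and \eqref{eq:choice}, it follows that $\tau^2\norm{Sh}^2\ge c_1V_t(\lambda_-,\lambda_+)$. Integrating over $u$,
\begin{equation}\label{eq:low2}
\bP\Big(\norm{\tilde\delta}\ge\sqrt{c_1V_t(\lambda_-,\lambda_+)}-B(\lambda_+)\Big)\ge e^{-Ct}.
\end{equation}
We conclude with \eqref{eq:low2} if $c_1V_t(\lambda_-,\lambda_+)\ge4B^2(\lambda_+)$, and with \eqref{eq:low1} otherwise. \qed

\section{Proofs of the results of Section~\ref{sec:conseq}}

\subsection{Proof of Corollary~\ref{cor:conf}}
By the definition of $k$, we have $\sigma_{k+1}\le T/(bN)$, and $\sigma_k>T/(bN)$ if $k\ge1$. Also
\[
\frac T{\sigma_{k+1}+\lambda_*}\le\Tr(S_{\lambda_*})=N\le k+\frac T{\lambda_*}.
\]
Hence $T/(2N)\le\lambda_*\le2T/N$ and $\sigma_{k+1}\le\lambda_*$. It follows that $D\ge T/(4\lambda_*)\ge N/8$, and that
\[
\Tr(S_{\lambda_*}^2)\asymp k+\frac{N^2\Tr(\St^2)}{T^2},\qquad
B^2(\lambda_*)\asymp\frac{T^2}{N^2}\norm{\Sigma_{1:k}^{-1/2}\beta^*_{1:k}}^2+\norm{\St^{1/2}\beta^*_{k+1:p}}^2.
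\]
Moreover $\norm{S_{\lambda_*}}\asymp1$, and so $N(r^*)^2/\sx^2\gtrsim1$. For $t\le N$, Lemma~\ref{lem:Phi}b) gives $|u_\pm|\le9$. Part i) then follows from Lemma~\ref{lem:Phi}a).

Part iii) is Theorem~\ref{th:main} with $t$ a small, respectively large, multiple of $Nx/\sx^2$. For part ii), we may assume that $t^*$ exceeds a large constant. The upper bound is then Theorem~\ref{th:main} with $t=t^*$.

For the lower bound in ii), let $1\le t\le D$. We use Lemma~\ref{lem:Phi}, \eqref{eq:LM} and $\norm a^2\le H$. With probability at least $1-Ce^{-ct}$, we have $|U|\le1$, $Q\asymp D$, $L^2\le DH$, and
\[
\norm{Sh}^2\ge\tfrac12\Tr(S^2)-2t,\qquad|\inr{Sh_{1:p},\bar S\theta^*}|\le\sqrt{2t}\,B(\lambda).
\]
Then $\tau^2\asymp H/D$ by \eqref{eq:tau}. Expanding the square,
\[
\norm{\tilde\delta}^2\ge\tfrac12\tau^2\Tr(S^2)+\tfrac12B^2(\lambda)-6t\tau^2\ge c(r^*)^2-C\frac tN\big(\sx^2+(r^*)^2\big).
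\]
Take for $t$ a small multiple of $t^*$, and apply Proposition~\ref{prop:comp}. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}
By scaling, let $\sx=1$. Since $\cR(0)\to0$, we have $D/N\to1$. Uniformly for $u$ in a compact set, Lemma~\ref{lem:Phi}a) gives $B(\lambda)\to0$, $H\to1$, $\Tr(S^2)=o(N)$ and $S_{11}\to1$. Entrywise, $S=e^{-u}S_{\lambda_*}+O(S_{\lambda_*}^2)$. Therefore
\[
\Tr(S)/N\to e^{-u},\qquad D_u/N\to e^{-u},\qquad\Phi(u)/N\to e^{-u}-1+u.
\]
Let $\rho=\rho(u,z)$ be the positive root of $\rho^2+z\rho=e^{-u}$, and put
\[
J=\inf\Big\{e^{-u}-1+u+\frac{z^2+s^2}2:\ u,z\in\bR,\ s\ge\sqrt x\,\rho(u,z)\Big\}.
\]
Substituting $z=e^{-u}/\rho-\rho$ and $s=\sqrt x\rho$, the objective becomes
\[
u-1+\frac{e^{-2u}}{2\rho^2}+\frac{(1+x)\rho^2}2.
\]
Its minimum over $\rho$ is $u-1+e^{-u}\sqrt{1+x}$. Hence $J=\frac12\log(1+x)$, attained at some $(u_0,z_0,s_0)$.

\emph{Upper bound.} Put $z=h_0/\sqrt N$ and $s=\norm{Sh}/\sqrt N$. Given $u$, these are independent. By Gaussian concentration and $\Tr(S^2)=o(N)$, each of $|z|$ and $s$ exceeds a fixed level $r$ with probability at most $\exp(-Nr^2/2+o(N))$. Together with Lemma~\ref{lem:Phi}, this confines $(U,z,s)$ to a compact set, outside an event of probability at most $e^{-(J+1)N}$.

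Fix $\epsilon>0$. Since $\Tr((S\bar S)^2)=o(N)$ and $\norm{a_{1:p}}\le B(\lambda)\to0$, the inequalities
\[
Q\ge(1-\epsilon)Ne^{-u},\qquad|L-h_0|\le\epsilon\sqrt N
\]
fail with probability decaying faster than any exponential in $N$. When they hold, \eqref{eq:tau} gives $\norm{\tilde\delta}\le s/\rho(u,z)+O(\epsilon)+o(1)$ on the compact set. Cover that set by finitely many boxes of side $\epsilon$, use a union bound, and let $\epsilon\downarrow0$. We obtain
\[
\limsup\frac1N\log\bP(\norm{\tilde\delta}^2>x)\le-J.
\]
By \eqref{eq:Lambda} and \eqref{eq:mom}, $\bP(\cE>x)\le C_m\bP(\norm{\tilde\delta}^2>x)^{1-1/m}$ for each fixed $m$ and all large $N$. Let $m\to\infty$.

\emph{Lower bound.} Require $(U,h_0/\sqrt N,h_1/\sqrt N)$ to lie in a sufficiently small box around $(u_0,z_0,s_0+\epsilon)$. This has probability at least $\exp(-N(J+O(\epsilon)+o(1)))$. Condition on these three variables. Since $(S\bar S)_{11}\to0$ and $B(\lambda)\to0$, Chebyshev's inequality shows that, with probability tending to one,
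\[
Q=Ne^{-u}+o(N),\qquad L=h_0+o(\sqrt N),\qquad\zeta_1=o(\sqrt N),\qquad\zeta_2=O(\sqrt N),
\]
where $\zeta_1,\zeta_2$ are as in Lemma~\ref{lem:w}. Then $\norm{\tilde\delta}\ge\tau S_{11}h_1-B(\lambda)>\sqrt x$ for large $N$. On the same event, Lemma~\ref{lem:w} and \eqref{eq:Lambda} bound $\Lambda$ below by a positive constant independent of $N$. Apply \eqref{eq:Lambda} and let $\epsilon\downarrow0$. \qed

\section{Proofs in the heavy-tailed case}

In this section constants depend on $\kappa$. Write $X_i=\Sigma^{1/2}Z_i$. The classical inequalities used below can be found in \cite{BLM}.

Let $\omega_i$ be independent centered variables with $\bE|\omega_i|\ge\kappa$, and let $z$ be a unit vector. Symmetrization, Khintchine's inequality and Jensen's inequality give
\begin{equation}\label{eq:L1}
\bE\Big|\sum_iz_i\omega_i\Big|\ge\frac1{2\sqrt2}\,\bE\Big(\sum_iz_i^2\omega_i^2\Big)^{1/2}\ge\frac\kappa3=:\kappa'.
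\end{equation}

\subsection{Proof of point 1 of Proposition~\ref{prop:heavy}}
Let $F$ be the matrix with columns $F_i=\St^{1/2}Z_i$. Then $\norm{\bX^\top z}\ge\norm{Fz}$ and $\bE\norm{F_i}^2=T$.

\emph{A fixed unit vector $z$.} The vector $Y=\sum_iz_iZ_i$ has independent coordinates. Let $\tilde Y$ be the difference of two independent copies of $Y$. Then $\bE\tilde Y_j^2=2$ and, by \eqref{eq:L1}, $\bE|\tilde Y_j|\ge\kappa'$. So, for suitable $c_1$ and $C_1$, each index belongs to $\mathcal J=\{j:c_1\le|\tilde Y_j|\le C_1\}$ with probability at least $c_1$, independently of the others. The diagonal entries of $\St$ sum to $T$ and are at most $\sigma_{k+1}\le T/(bN)$. By Hoeffding's inequality,
\[
\sum_{j\in\mathcal J}(\St)_{jj}\ge c_1T/2
\]
with probability at least $1-e^{-cbN}$.

On this event, condition on all the $|\tilde Y_j|$ and on the signs outside $\mathcal J$. As a function of the remaining signs, $\norm{\St^{1/2}\tilde Y}$ is convex and $C_1\sqrt{\sigma_{k+1}}$-Lipschitz, and its second moment is at least $c_1^3T/2$. By Talagrand's inequality, a nonnegative convex $1$-Lipschitz function of independent signs deviates from its $L_2$-norm by more than $x$ with probability at most $Ce^{-cx^2}$. Hence, for a small enough $c_0\le1$,
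\begin{equation}\label{eq:point}
\bP(\norm{Fz}\le c_0\sqrt T)^2\le\bP(\norm{\St^{1/2}\tilde Y}\le2c_0\sqrt T)\le Ce^{-cbN}.
\end{equation}

\emph{The net.} Let $\epsilon=c_0/4$. For $m\in\mathbb Z_{\ge0}^N$, consider the lattice $\mathcal L_m=\prod_i(\epsilon2^{-m_i}N^{-1/2}\mathbb Z)$. Let $\mathcal M$ be the set of points with norm in $[1/2,3/2]$ that belong to some $\mathcal L_m$ with $\sum_im_i\le3N$. There are $\binom{4N}N$ such lattices, so a volume comparison gives $|\mathcal M|\le(C/\epsilon)^N$. If $b_0$ is large enough, \eqref{eq:point} and a union bound give $\norm{Fz'}\ge c_0\sqrt T/2$ for all $z'\in\mathcal M$, with probability at least $1-Ce^{-N}$.

Let $m_i\ge0$ be the least integer with $\norm{F_i}\le2^{m_i}\sqrt T$. These variables are independent and $\bE2^{m_i}\le3$. So $\sum_im_i\le3N$ with probability at least $1-(3/8)^N$.

On both events, take a unit vector $z$. Round its coordinates, independently and without bias, to adjacent values of the lattice $\mathcal L_m$. The result $z'$ is within $\epsilon$ of $z$, so it belongs to $\mathcal M$. The mean of $\norm{F(z-z')}^2$ over the rounding is at most $\sum_i\epsilon^24^{-m_i}\norm{F_i}^2/N\le\epsilon^2T$. Some rounding achieves this bound, and so $\norm{Fz}\ge c_0\sqrt T/4$.

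\subsection{Proof of point 2}
For $\epsilon>0$, let $\mathcal T=\{v:\norm{\Sigma^{1/2}v}=1,\ \norm v\le\epsilon\sqrt{N/T}\}$. Let $s_i$ be independent random signs. Splitting $v=v_{1:k}+v_{k+1:p}$ and applying Cauchy--Schwarz,
\[
\bE\sup_{v\in\mathcal T}\Big|\frac1N\sum_is_i\inr{X_i,v}\Big|\le\sqrt{k/N}+\epsilon.
\]
The function $\psi(x)=\min(|x|,1/\kappa')$ is bounded and $1$-Lipschitz, and $\psi(x)\ge|x|-\kappa'x^2/4$. By \eqref{eq:L1}, $\bE\psi(\inr{X,v})\ge3\kappa'/4$ on $\mathcal T$.

Take $\epsilon$ and $k/N$ small enough. By symmetrization, contraction and the bounded differences inequality, with probability at least $1-e^{-cN}$,
\[
\frac{\norm{\bX v}}{\sqrt N}\ge\frac1N\sum_i\psi(\inr{X_i,v})\ge\frac{\kappa'}4\qquad\text{for all }v\in\mathcal T.
\]
Any other $v$ with $\norm{\Sigma^{1/2}v}=1$ satisfies $\sqrt T\norm v>\epsilon\sqrt N$. Point 2 follows by homogeneity.

\subsection{Proof of point 3}
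By point 1, $\bX$ has rank $N$ and $\norm{\bX^+}\lesssim T^{-1/2}$. Point 2, applied to $v=\bX^+z$, then gives $\norm A^2\lesssim1/N$.

Put $Y_i=N\norm{\St Z_i}^2/T^2$. With $(e_i)$ the canonical basis of $\bR^N$,
\[
A=\sum_{i=1}^N\Sigma Z_ie_i^\top(\bX\bX^\top)^{-1}=A_1+A_2,\qquad A_2=\sum_{i:\,Y_i\le1}\St Z_ie_i^\top(\bX\bX^\top)^{-1}.
\]
The rank of $A_1$ is at most $k+|\{i:Y_i>1\}|$. By point 1, $\norm{A_2}_{HS}^2\lesssim N^{-1}\sum_{i:Y_i\le1}Y_i$. Let $\Pi$ be the orthogonal projection onto the range of $A_1$. Then
\[
\norm A_{HS}^2=\norm{\Pi A}_{HS}^2+\norm{(I-\Pi)A_2}_{HS}^2\le\operatorname{rank}(A_1)\norm A^2+\norm{A_2}_{HS}^2\lesssim\frac1N\Big(k+\sum_i\min(1,Y_i)\Big).
\]
We have $\bE e^{\min(1,Y_i)}\le e^{2\bE Y_i}$ and $\bE Y_i=N\Tr(\St^2)/T^2$. By Markov's inequality, the last sum is at most $2N^2\Tr(\St^2)/T^2+t$ with probability at least $1-e^{-t}$. \qed

\subsection{Proof of Theorem~\ref{th:heavy}}
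We work on the event of Proposition~\ref{prop:heavy}. Let $v$ be the orthogonal projection of $\beta^*_{1:k}$ onto $\ker\bX$. Then
\begin{equation}\label{eq:dec}
\delta=-\Sigma^{1/2}v-\Sigma^{1/2}\beta^*_{k+1:p}+A\,\bX\beta^*_{k+1:p}+A\xi.
\end{equation}
By point 2,
\[
\norm{\Sigma^{1/2}v}^2\lesssim\frac TN\norm v^2=\frac TN\inr{v,\beta^*_{1:k}}\le\frac TN\norm{\Sigma^{1/2}v}\,\norm{\Sigma_{1:k}^{-1/2}\beta^*_{1:k}}.
\]
So the first two terms of \eqref{eq:dec} have norm at most $Cr^*$.

Let $M$ be a fixed matrix, and let $\omega$ have independent centered coordinates of variance one. If $\norm{\omega_i}_{\psi_2}\le K$, then by \cite[Theorem~2.1]{RV},
\[
\bP(\norm{M\omega}>\norm M_{HS}+x)\le2\exp\Big(-\frac{cx^2}{K^4\norm M^2}\Big).
\]
If $\norm{\omega_i}_{L_q}\le K$ with $q>2$, the vector-valued Fuk--Nagaev inequality of \cite{EL} gives
\[
\bP(\norm{M\omega}>2\norm M_{HS}+x)\le\exp\Big(-\frac{x^2}{3\norm M^2}\Big)+\frac{C_qK^q}{x^q}\sum_i\norm{Me_i}^q.
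\]
Take $x=\norm M_{HS}+\sqrt t\norm M$, and note that $\sum_i\norm{Me_i}^q\le\norm M^{q-2}\norm M_{HS}^2$. In both cases,
\[
\norm{M\omega}\le3\norm M_{HS}+\sqrt t\norm M
\]
outside an event of probability at most $e^{-t/3}+\varepsilon(t)/2$.

Apply this first with $M=I_N$ to the normalized vector $\bX\beta^*_{k+1:p}$. As $t\le N$, we get $\norm{\bX\beta^*_{k+1:p}}\le4\sqrt N\,r^*$. By point 3, the third term of \eqref{eq:dec} has norm at most $Cr^*$. Then apply it, conditionally on $\bX$, with $M=A$ and $\omega=\xi/\sx$. By point 3, $\norm{A\xi}\lesssim r^*+\sx\sqrt{t/N}$. Summing the four terms proves the theorem. \qed

\begin{thebibliography}{99}\small
\bibitem{ALSS} R. Adamczak, G. Lecu\'e, Z. Shang and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
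\bibitem{BLLT} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.
\bibitem{BCCV} S. Bartolucci, F. Caccioli, F. Caravelli and P. Vivo. Large deviations for linear regressions. arXiv:2609.03111, 2026.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bR^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem{CM} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52, 2024.
\bibitem{CL} G. Chinot and M. Lerasle. On the robustness of the minimum $\ell_2$ interpolator. Preprint, 2020.
\bibitem{Da} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35, 1964.
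\bibitem{DLM} M. Derezi\'nski, F. Liang and M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. \emph{NeurIPS}, 2020.
\bibitem{EL} U. Einmahl and D. Li. Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.}, 360, 2008.
\bibitem{GLS} G. Gavrilopoulos, G. Lecu\'e and Z. Shang. A geometrical analysis of kernel ridge regression and its applications. arXiv:2404.07709, 2024.
\bibitem{HX} Q. Han and X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.
\bibitem{HMRT} T. Hastie, A. Montanari, S. Rosset and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50, 2022.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{LS} G. Lecu\'e and Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.
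\bibitem{Li} G. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. \emph{J. Anal. Math.}, 145, 2021.
\bibitem{Me} S. Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.
\bibitem{MS} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
\bibitem{RT} E. Rebrova and K. Tikhomirov. Coverings of random ellipsoids, and invertibility of matrices with i.i.d. heavy-tailed entries. \emph{Israel J. Math.}, 227, 2018.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{Sh} Z. Shang. Benign overfitting without concentration. arXiv:2101.00914, 2021.
\bibitem{TB} A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24, 2023.
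\bibitem{ZL} Y. Zhu and Y. Lu. High-dimensional interpolators can be fragile: heavy tails and high-dimensional large deviations. arXiv:2607.09547, 2026.
\end{thebibliography}

\end{document}
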